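# Non-Rigid Designators in Temporal Free Description Logics without the Universal Role and Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual name is *non-rigid* if it can denote different objects at different instants. Temporal description logics with such names are known to be undecidable, but the existing proofs quantify over the whole domain, by the universal role or by concept inclusions. We show that, on infinite traces, neither is needed. Satisfiability of a single concept of temporal $\mathcal{ALCO}$, with future-time operators and no ontology, is $\Pi^0_1$-complete. It is undecidable already with one individual name, one role name, role depth two, and the reflexive diamond as the only temporal operator. The problem becomes decidable at role depth one, Ackermann-complete on finite traces, and 2ExpSpace-complete for safety concepts on infinite traces. We also prove that, with next as the only temporal operator, satisfiability under global ontologies is 2ExpSpace-complete on infinite traces with expanding domains.

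## 1 Introduction

An expression such as 'the ticket being processed' picks out one object now, another one later, and at times none at all. *Free* description logics (DLs) admit names and definite descriptions that lack a referent [4]. Their temporal extensions can also drop the *rigid designator assumption* (RDA), and so let the referent change.

This freedom has a price. With rigid names, the temporal extension of $\mathcal{ALCO}$ is decidable [11]. Artale and Mazzullo [1] proved that without the RDA, and with the universal role $u$, formula satisfiability is undecidable on both finite and infinite traces. They asked whether $u$ can be removed.

Artale, Kontchakov, Mazzullo and Wolter [2] removed it in the presence of a *global ontology*, that is, of concept inclusions holding at all instants. Building on Hampson and Kurucz [13], they also obtained $\Sigma^1_1$-completeness on infinite traces with constant domains. For expanding domains, they obtained undecidability on infinite traces, and decidability and Ackermann-hardness on finite ones. See [3] for first-order generalisations.

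All of these lower bounds constrain every element of the domain, through either $u$ or an ontology. To our knowledge, decidability on infinite traces has remained open when both are absent.

In this paper, we settle this case. We study satisfiability of temporal $\mathcal{ALCO}$ concepts with future-time operators, and without the RDA, the universal role, definite descriptions or ontologies. We prove that:

1. on infinite traces, the problem is $\Pi^0_1$-complete, and hardness holds with one individual name, one role name, role depth two, and only the reflexive diamond;
2. on finite traces, it is Ackermann-complete, and hardness holds under the same restrictions;
3. on infinite traces, it is decidable for concepts of role depth at most one;
4. on infinite traces, it is 2ExpSpace-complete for *safety* concepts, in which until occurs only negatively.

Item 1 strengthens the undecidability theorem of [1] for infinite traces, as well as its refinements in [2]. It is optimal in the number of names and, by item 3, in role depth. Items 2 and 4 show that it also needs infinite time and eventualities.

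Our proof of item 4 further shows that satisfiability under global ontologies, with next as the only temporal operator, is 2ExpSpace-complete on infinite traces with expanding domains. With constant domains, that problem is undecidable [2].

Section 2 introduces the logics, and Section 3 explains the main idea on an example. Sections 4 and 5 prove the upper and the lower bounds, respectively. Section 6 discusses related techniques and open problems.

## 2 Temporal Free Description Logics

### 2.1 Syntax and semantics

Let $A$, $r$ and $a$ range over concept, role and individual names. The $\mathcal{TL}_{\mathcal{ALCO}_u}$ *concepts* are given by

$$C ::= A \mid \{a\} \mid \neg C \mid C\sqcap C \mid \exists r.C \mid \exists u.C \mid \bigcirc C \mid C\,\mathcal U\,C .$$

The language $\mathcal{TL}_{\mathcal{ALCO}}$ omits $\exists u$. We use the standard abbreviations $\top,\bot,\sqcup,\Rightarrow,\Leftrightarrow,\forall$, together with

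$$\Diamond C=\top\,\mathcal U\,C,\qquad \Box C=\neg\Diamond\neg C,\qquad \Diamond^+C=C\sqcup\Diamond C,\qquad \Box^+C=\neg\Diamond^+\neg C,$$

and the *weak until* $C\,\mathcal W\,D=\neg(\neg D\ \mathcal U\,(\neg C\sqcap\neg D))$.

The *role depth* of a concept is the maximal nesting of existential restrictions in it. A *safety concept* is one in which, after unfolding abbreviations, each $\mathcal U$ lies under an odd number of negations.

A *trace with expanding domains* is a sequence $(\Delta_t,\mathcal I_t)_{t\in T}$, where $T=\mathbb N$ (an *infinite* trace) or $T=[0,n]$ (a *finite* trace), and $\emptyset\ne\Delta_0\subseteq\Delta_1\subseteq\cdots$. Each $\mathcal I_t$ maps concept names to subsets of $\Delta_t$, role names to binary relations on $\Delta_t$, the role $u$ to $\Delta_t\times\Delta_t$, and *some* individual names to elements of $\Delta_t$. No symbol is assumed to be rigid. The trace has *constant domain* if all $\Delta_t$ coincide. It is *total* if every name denotes at every instant.

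Booleans and existential restrictions have their usual meaning. The set $\{a\}^{\mathcal I_t}$ is $\{a^{\mathcal I_t}\}$ if $a$ denotes at $t$, and empty otherwise. For $d\in\Delta_t$:

- $d\in(\bigcirc C)^{\mathcal I_t}$ iff $t+1\in T$ and $d\in C^{\mathcal I_{t+1}}$;
- $d\in(C\,\mathcal U\,D)^{\mathcal I_t}$ iff there is $t'>t$ with $d\in D^{\mathcal I_{t'}}$ and $d\in C^{\mathcal I_s}$ for all $s\in(t,t')$.

Thus $C\,\mathcal W\,D$ requires $C$ from the next instant on, up to but excluding the first later instant with $D$, if there is one.

### 2.2 Concept satisfiability problems and reductions

A concept $C$ is *satisfiable* if $C^{\mathcal I_0}\neq\emptyset$ in some trace. It is satisfiable *under a global ontology*, that is, a finite set of concept inclusions (CIs) $D\sqsubseteq E$, if moreover $D^{\mathcal I_t}\subseteq E^{\mathcal I_t}$ for each CI and all $t$. Domains are constant unless stated otherwise. A concept $C$ is satisfiable iff the formula $\neg(C\sqsubseteq\bot)$ is, so concept satisfiability is a special case of the problem studied in [1].

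All our theorems also hold for total traces. For the upper bounds, add a conjunct $\Box^+\exists s.\{a\}$ for each name $a$ of the input, with $s$ a fresh role name. For the lower bounds, the traces we construct are total.

**Lemma 1.** *On finite as well as infinite traces, a $\mathcal{TL}_{\mathcal{ALCO}}$ concept is satisfiable with constant domain iff it is satisfiable with expanding domains.*

*Proof.* Given a trace with expanding domains, replace each $\Delta_t$ by $\bigcup_s\Delta_s$, and keep the interpretation of all concept, role and individual names. An element of $\Delta_t$ has all its role successors at $t$ in $\Delta_t$, and it belongs to all later domains. By induction on concepts, it satisfies the same concepts at $t$ in both traces. The converse is trivial. ∎

**Remark 1.** The absence of definite descriptions matters. Recall that $\{\iota C\}$ has the extension of $C$ if that is a singleton, and is empty otherwise. Descriptions can simulate universal quantification (cf. [19]). Indeed, with $N$ fresh, $C$ is satisfiable under $\top\sqsubseteq D$ iff

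$$C\sqcap\Box^+\big(D\sqcap\{\iota(N\sqcup\neg D)\}\big)$$

is satisfiable. An instance of this concept is always in $D$ and is the only element of $N\sqcup\neg D$, so $\neg D$ is always empty. Conversely, let $N$ always consist of one fixed instance of $C$ at $0$. By [2, Theorem 15 and Lemma 6], a single description therefore makes concept satisfiability $\Sigma^1_1$-hard on infinite traces and undecidable on finite ones.

## 3 Motivations and examples

Consider a help desk, and let the name $\mathsf{cur}$ denote the ticket being processed. The desk can be described by

$$\Box^+\exists\mathsf{handles}.\big(\{\mathsf{cur}\}\sqcap(\mathsf{Open}\Rightarrow\mathsf{Wait}\ \mathcal U\ (\{\mathsf{cur}\}\sqcap\mathsf{Close}))\big),$$

where $\mathsf{Wait}$ abbreviates $\neg\{\mathsf{cur}\}\sqcap\exists\mathsf{behind}.(\{\mathsf{cur}\}\sqcap\neg\mathsf{Audit})$. A ticket that is opened must be closed the next time it is processed, and no audit may happen in between. Using $\mathcal W$ instead of $\mathcal U$ gives a safety concept, which lets a ticket wait forever if no further audit takes place.

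The waiting tickets behave like a counter. Opening increments it, closing decrements it by at most one, and an audit tests it for zero. The test needs no universal quantification, since each waiting ticket checks for itself, through $\mathsf{cur}$, that no audit is happening. This is what the second level of roles is used for.

The counter is imperfect, however, because the desk can close a ticket that was never opened. Both the upper and the lower bounds below reflect this imperfection.

## 4 Reasoning in temporal free description logics: upper bounds

By Lemma 1, we may work with expanding domains. Except in Section 4.3, our arguments then also cover the universal role. We use a variant of quasimodels [11] that counts runs, as in [3].

Fix a $\mathcal{TL}_{\mathcal{ALCO}_u}$ concept $C_0$, and let $\mathsf{sub}$ be its set of subconcepts. A *type* is a set $\tau\subseteq\mathsf{sub}$ such that:

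- **C1** $\neg C\in\tau$ iff $C\notin\tau$, for $\neg C\in\mathsf{sub}$;
- **C2** $C\sqcap D\in\tau$ iff $C,D\in\tau$, for $C\sqcap D\in\mathsf{sub}$.

Let $k\le 2^{|C_0|}$ be the number of types. A type is *named* if it contains a nominal. A *quasistate* is a non-empty set $\boldsymbol T$ of types such that:

- **Q1** each nominal belongs to at most one type in $\boldsymbol T$;
- **Q2** if $\exists r.C\in\tau\in\boldsymbol T$, then some $\tau'\in\boldsymbol T$ contains $C$ and no $D$ with $\exists r.D\in\mathsf{sub}\setminus\tau$;
- **Q3** for $\exists u.C\in\mathsf{sub}$ and $\tau\in\boldsymbol T$, we have $\exists u.C\in\tau$ iff $C$ belongs to some type in $\boldsymbol T$.

We write $\tau\to\tau'$ if, for all temporal concepts in $\mathsf{sub}$:

- **R1** $\bigcirc C\in\tau$ iff $C\in\tau'$;
- **R2** $C\,\mathcal U\,D\in\tau$ iff $D\in\tau'$ or both $C$ and $C\,\mathcal U\,D$ are in $\tau'$.

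A *run* on $T$ is a map $\rho$ from a non-empty final segment of $T$ to types, with $\rho(t)\to\rho(t+1)$ whenever both are defined. Given a family of runs, with repetitions allowed, let $v_t(\tau)$ be the number of runs with $\rho(t)=\tau$, and let $\boldsymbol q(t)$ be the support of $v_t$. The family is a *weak quasimodel* if, for all $t$:

- **M1** $\boldsymbol q(t)$ is a quasistate;
- **M2** $v_t(\tau)\le1$ for every named $\tau$.

It is a *quasimodel* if, in addition:

- **M3** whenever $C\,\mathcal U\,D\in\rho(t)$, we have $D\in\rho(t')$ for some $t'>t$; and whenever $\bigcirc C\in\rho(t)$, we have $t+1\in T$.

It is a (weak) quasimodel *for $C_0$* if some type in $\boldsymbol q(0)$ contains $C_0$. By R2, for finite $T$, condition M3 says just that no type of the last quasistate contains a concept of the form $\bigcirc C$ or $C\,\mathcal U\,D$.

**Proposition 1.** *The concept $C_0$ is satisfiable on $T$ with expanding domains iff there is a quasimodel for $C_0$ on $T$. If $C_0$ is a safety concept and $T=\mathbb N$, a weak quasimodel suffices.*

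*Proof.* $(\Rightarrow)$ Take one run per domain element, listing its types from the instant at which it enters the domain.

$(\Leftarrow)$ Let $\Delta_t$ consist of the runs defined at $t$, and define $\mathcal I_t$ as follows:

- $\rho\in A^{\mathcal I_t}$ iff $A\in\rho(t)$;
- $a^{\mathcal I_t}$ is the run with $\{a\}\in\rho(t)$, if any, which is unique by Q1 and M2;
- $(\rho,\rho')\in r^{\mathcal I_t}$ iff $\rho'(t)$ contains no $D$ with $\exists r.D\in\mathsf{sub}\setminus\rho(t)$.

For $C\in\mathsf{sub}$, consider the following two statements, quantified over all $t$ and $\rho\in\Delta_t$:

$$(+)\quad C\in\rho(t)\text{ implies }\rho\in C^{\mathcal I_t},\qquad\qquad(-)\quad\rho\in C^{\mathcal I_t}\text{ implies }C\in\rho(t).$$

Both hold for concept names and nominals, and negation swaps them. Each of them separately is preserved by $\sqcap$ (by C2), by $\exists r$ (by Q2 and the definition of $r^{\mathcal I_t}$), by $\exists u$ (by Q3), and by $\bigcirc$ (by R1, and M3 if $T$ is finite).

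Statement $(-)$ is preserved by $\mathcal U$: apply R2 backwards from the witnessing instant. Statement $(+)$ is preserved by $\mathcal U$ if M3 holds: take the first $t'>t$ with $D\in\rho(t')$, and use R2 to get $C$ in between. Hence $(+)$ holds for $C_0$.

For a safety concept, prove $(+)$ for positive occurrences of subconcepts and $(-)$ for negative ones. On $\mathbb N$, this induction never uses M3. ∎

We will use two operations on weak quasimodels.

*Thinning.* Go through the instants in order. For each type in $\boldsymbol q(t)$ not taken at $t$ by a run selected earlier, select a run with that type at $t$, and delete its part before $t$. Discard all runs that are never selected. This preserves $\boldsymbol q$ and M1–M3. The result is *thin*: at most $k(t+1)$ runs are defined at $t$.

*Cutting.* Write $v\preceq v'$ if $v\le v'$ componentwise and the two vectors have the same support. Suppose that $s<t$ and $v_s\preceq v_t$. Choose a type-preserving injection from the runs at $s$ to the runs at $t$, and remove the instants in $(s,t]$. Each run defined at $s$ continues as its image does after $t$. Each run that is not an image contributes its part after $t$, if non-empty, as a separate run. The vectors at the remaining instants are unchanged. So we obtain a weak quasimodel with the same first and, for finite $T$, the same last quasistate.

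### 4.1 Finite and infinite traces

A sequence $w_0,w_1,\dots$ in $\mathbb N^d$ is *bad* if there are no $s<t$ with $w_s\preceq w_t$. Appending to each vector the indicator of its zero entries turns $\preceq$ into the componentwise order on $\mathbb N^{2d}$. Hence bad sequences are finite, by Dickson's lemma.

Moreover, if the entries of $w_t$ are at most $k(t+1)$, then the length of a bad sequence is at most $\mathrm{Ack}(p(d+k))$, for a fixed primitive recursive function $p$ [8, 17]. The class Ackermann consists of the problems decidable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$, and hardness refers to primitive recursive reductions [17].

Decidability in the finite case below is due to [2]. For the one-variable logic with counting and $\Diamond$ only, decidability and the $\Pi^0_1$ bound are in [13].

**Theorem 1.** *With expanding domains, $\mathcal{TL}_{\mathcal{ALCO}_u}$ concept satisfiability is in Ackermann on finite traces, and in $\Pi^0_1$ on infinite traces.*

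*Proof.* Take a shortest finite quasimodel for $C_0$ and thin it. Since it cannot be cut, the sequence $(v_t)$ is bad. It therefore suffices to enumerate thin quasimodels up to an Ackermannian length.

For infinite traces, call $[c,c']$, with $c<c'$, a *round* if, for every run $\rho$ defined at $c$ and every $C\,\mathcal U\,D\in\rho(c)$, we have $D\in\rho(t)$ for some $t\in(c,c']$. For $m\ge1$, an *$m$-prefix* is a weak quasimodel on $[0,c_m]$ with finitely many runs, together with instants $0=c_0<\dots<c_m$ such that each $[c_i,c_{i+1}]$ is a round. The $\Pi^0_1$ bound follows from the next two claims.

**Claim 1.** *There is a quasimodel for $C_0$ on $\mathbb N$ iff, for every $m$, there is an $m$-prefix for $C_0$.*

*Proof of Claim 1.* $(\Rightarrow)$ In a thin quasimodel, finitely many runs are defined at each instant. By M3, every instant thus begins a round.

$(\Leftarrow)$ Let $X_m$ be the set of initial vectors $v_0$ of all $m$-prefixes, whether for $C_0$ or not. Then $X_{m+1}\subseteq X_m$. Each $X_m$ is downward closed under $\preceq$, because superfluous runs can be made to start at $1$ instead of $0$. Hence $X_m=X_{m+1}$ for some $m$: otherwise, vectors chosen from the sets $X_m\setminus X_{m+1}$ would form an infinite bad sequence.

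For this $m$, every vector in $X_m$ begins an $(m+1)$-prefix, whose first round ends in a vector of $X_m$. Start from the initial vector of an $m$-prefix for $C_0$, and glue infinitely many such rounds along type-preserving bijections. By R2, an until concept that is not fulfilled in the current round persists to the end of that round. It is then fulfilled in the next one, so M3 holds. ∎

**Claim 2.** *Given $C_0$ and $m$, it is decidable whether there is an $m$-prefix for $C_0$.*

*Proof of Claim 2.* Take a shortest one and thin it, which preserves rounds. For $c_i\le t<c_{i+1}$, label each run $\rho$ defined at $t$ by $(\rho(t),i,S)$. Here $S$ consists of those $C\,\mathcal U\,D\in\rho(c_i)$ with $D\notin\rho(t')$ for all $t'\in(c_i,t]$, and $S=\emptyset$ if $\rho$ is undefined at $c_i$. Let $w_t$ count the labels at $t$.

If $s<t$ and $w_s\preceq w_t$, then $s$ and $t$ lie in the same interval $[c_i,c_{i+1})$. Cutting along a label-preserving injection then gives a shorter $m$-prefix for $C_0$. So $(w_t)$ is bad, which bounds $c_m$ computably. ∎

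This completes the proof of the theorem. ∎

### 4.2 Safety concepts

Cutting shortens a quasimodel. For safety concepts we need to prolong one, and we show that an elementary length is enough to do so. The strategy of bounding more and more counters on a dense set of instants comes from [5, 15].

**Lemma 2.** *Let $L=4\,(12k^22^k)^{2^k}$. If there is a weak quasimodel for $C_0$ on $[0,L-1]$, then there is one on $\mathbb N$.*

*Proof.* We may assume that the given weak quasimodel is thin. A *loop* is a triple $(s,s',X)$, with $s<s'$ and $X\subseteq\boldsymbol q(s)=\boldsymbol q(s')$, such that:

- **L1** $v_s$ and $v_{s'}$ agree outside $X$;
- **L2** for every $\tau\in X$, there is a chain $\tau=\tau_s\to\dots\to\tau_{s'}\in X$ in which each $\tau_t$ is an unnamed type of $\boldsymbol q(t)$.

We first show that a loop can be repeated forever. Suppose we have a finite weak quasimodel whose last vector $w$ has support $\boldsymbol q(s)$ and agrees with $v_s$ outside $X$. The restriction to $[0,s]$ is one. Attach a copy of the segment $[s,s']$, identifying its first instant with our last one, as follows:

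- for each $\tau$, continue $\min(w(\tau),v_s(\tau))$ of our runs of type $\tau$ as distinct runs of the copy with that type at $s$;
- continue our remaining runs, whose types are in $X$, along the chains given by L2;
- add the unused runs of the copy, restricted to $(s,s']$.

At the copy of $t\in(s,s']$, the vector is $v_t$ increased only on unnamed types of $\boldsymbol q(t)$. So M1 and M2 hold. The new last vector is $v_{s'}$ increased only on $X$, and by L1 the step can be repeated. The limit is a weak quasimodel for $C_0$ on $\mathbb N$.

It remains to find a loop. Suppose that there is none. Put $g_0=2^k$ and $g_{i+1}=12k^2g_i^2$. Then $12k^2g_i=(12k^22^k)^{2^i}$, so $L\ge4g_i$ for $i\le k$. We construct a quasistate $\boldsymbol T$ and, for $i\le k+1$, sets $J_i\subseteq[0,L-1]$ and $Y_i\subseteq\boldsymbol T$ such that:

- $|J_i|\ge L/g_i$, and $\boldsymbol q(t)=\boldsymbol T$ for all $t\in J_i$;
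- $|Y_i|\ge i$, and $Y_i$ contains all named types of $\boldsymbol T$;
- the vectors $v_t$ with $t\in J_i$ agree on $Y_i$, and their entries on $Y_i$ sum to at most $g_i$.

For $i=k+1$ this is a contradiction, as there are only $k$ types.

Let $\boldsymbol T$ be a most frequent quasistate, $J_0$ the set of its instants, and $Y_0$ the set of its named types. The third condition holds by M2.

Given $J_i$ and $Y_i$ with $i\le k$, consider pairs $s<s'$ of consecutive elements of $J_i$. At most $L/(2g_i)$ of these pairs have $s'-s>2g_i$. Hence at least $L/(2g_i)-1\ge L/(4g_i)$ of them have $s'-s\le2g_i$.

For each such pair, $(s,s',\boldsymbol T\setminus Y_i)$ satisfies L1. So L2 fails for some $\sigma_s\in\boldsymbol T\setminus Y_i$. Consequently, every run with type $\sigma_s$ at $s$ either has a named type at an instant in $(s,s']$, or has a type in $Y_i$ at $s'$. By M2, at most $k$ runs have a named type at any one instant. Thus

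$$1\le v_s(\sigma_s)\le 2kg_i+g_i\le3kg_i .$$

The pair $(\sigma_s,v_s(\sigma_s))$ therefore takes at most $3k^2g_i$ values. One value $(\sigma,b)$ is taken by at least $L/(12k^2g_i^2)=L/g_{i+1}$ instants $s$. Let $J_{i+1}$ consist of these instants, and let $Y_{i+1}=Y_i\cup\{\sigma\}$. The new sum is at most $g_i+3kg_i\le g_{i+1}$, as required. ∎

**Theorem 2.** *Satisfiability of $\mathcal{TL}_{\mathcal{ALCO}_u}$ safety concepts on infinite traces with expanding domains is in 2ExpSpace.*

*Proof.* By Proposition 1 and Lemma 2, it suffices to look for a thin weak quasimodel for $C_0$ on $[0,L-1]$. Guess $v_0,\dots,v_{L-1}$ one after another, with entries at most $kL$. Check M1, M2, and that $C_0$ belongs to a type of $\boldsymbol q(0)$.

For each step, guess a $k\times k$ matrix of natural numbers, supported on $\to$, with row sums $v_t$ and column sums at most $v_{t+1}$. Such matrices exist iff the vectors come from a family of runs.

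The space used is polynomial in $|C_0|$, $k$ and $\log L=O(k2^k)$, and so doubly exponential in $|C_0|$. Savitch's theorem completes the proof. ∎

### 4.3 Concepts of role depth one

An *attributed $\omega$-word* assigns to each position $t\in\mathbb N$ a set of propositions and a partial map from a finite set of *attributes* to data values. A value *occurs* at $t$ if some attribute has it at $t$.

The logic BD-LTL of Kara, Schwentick and Zeume extends LTL on such words. We need the following two of its features.

- For attributes $x,y$ and a constant $\delta\ge0$, it can test whether $x$ is defined and its current value is the value of $y$ exactly $\delta$ positions later.
- It can evaluate an LTL formula along the occurrences of the current value $d$ of an attribute. At each occurrence, that formula can test the propositions and which attributes have value $d$.

Satisfiability of BD-LTL on attributed $\omega$-words is decidable [14, Theorem 3].

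**Theorem 3.** *Satisfiability of $\mathcal{TL}_{\mathcal{ALCO}}$ concepts of role depth at most one is decidable on infinite traces.*

*Proof.* Let $\exists r_1.D_1,\dots,\exists r_m.D_m$ be the existential subconcepts of $C_0$, so that the $D_i$ contain no roles. As attributes, take the individual names of $C_0$ and fresh symbols $b_0,\dots,b_m$.

The standard construction for LTL gives a Büchi automaton $\mathcal A$, with states labelled by types, whose accepting paths spell exactly the infinite $\to$-chains satisfying M3. All of its states are initial.

We claim that $C_0$ is satisfiable iff there is an attributed word with the following property. Each value $d$ of the word has an accepting path of $\mathcal A$, indexed by the positions from the first occurrence of $d$ onwards, whose types $\tau_d(t)$ satisfy:

- **A1** $\{a\}\in\tau_d(t)$ iff $d$ is the value of $a$ at $t$;
- **A2** $b_0$ has the same value $d_0$ at all positions, and $C_0\in\tau_{d_0}(0)$;
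- **A3** if $\exists r_i.D_i\in\tau_{d_0}(t)$, then $b_i$ has a value $d$ at $t$, and $\tau_d(t)$ contains $D_i$ and no $D$ with $\exists r_i.D\in\mathsf{sub}\setminus\tau_{d_0}(t)$.

Given a trace, let $d_0\in C_0^{\mathcal I_0}$, let the $b_i$ pick witnesses for the existential restrictions of $d_0$, and use the actual types.

Conversely, let $\Delta_t$ be the set of values that have occurred by $t$. Read concept names off the types and individual names off the attributes. Add an $r_i$-edge from $d_0$ to the value of $b_i$ whenever A3 applies, and no other edges. The induction from Proposition 1 shows first that the types are correct for role-free subconcepts at all elements. With A3, it then shows that they are correct for all subconcepts at $d_0$. Lemma 1 completes the proof of the claim.

Where $d$ does not occur, A1–A3 require only that $\tau_d(t)$ be unnamed. So it is enough to record the path of $d$ at the occurrences of $d$.

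For states $p,p'$ of $\mathcal A$, let $G(p,p')$ be the set of positive lengths of paths from $p$ to $p'$ whose inner states have unnamed types. Define $G^+(p,p')$ in the same way, using only paths that contain an accepting state. These sets are unary regular languages. We can thus compute $h$ and $\ell$ such that, above $h$, membership in each of them depends only on the residue modulo $\ell$.

Use propositions to record the position modulo $\ell$ and, for each defined attribute, a state of $\mathcal A$ and a flag. Require that attributes with the same value at a position carry the same state and flag, and that A1–A3 hold at occurrences. For each occurrence of a value $d$ with state $p$, require further:

- if the next occurrence of $d$ has state $p'$, then the distance to it is in $G(p,p')$, and it is in $G^+(p,p')$ if the present occurrence is flagged;
- if there is no next occurrence, then some accepting path from $p$ has only unnamed types after its first state;
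- if $d$ occurs infinitely often, then infinitely many of its occurrences are flagged.

Paths satisfying A1–A3 give such a labelling: flag an occurrence if the path visits an accepting state between it and the next occurrence, endpoints included. Conversely, such a labelling gives the paths by concatenation.

Finally, all requirements are effectively expressible in BD-LTL. The distance to the next occurrence is determined by the first feature if it is at most $h$. Otherwise only its residue matters, and this is determined by the propositions at the two occurrences. The condition on $p$ in the second item can be computed in advance. ∎

## 5 Reasoning in temporal free description logics: lower bounds

A *machine* $M=(Q,q_0,P)$ has finitely many states, an initial state $q_0$, and a finite set $P$ of *instructions* $(q,op,c,q')$. Here $c$ is a counter and $op\in\{\mathsf{inc},\mathsf{dec},\mathsf{zero}\}$. Counters start at $0$, and *decrementing a counter with value $0$ is allowed and leaves it at $0$*.

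A *path* is a sequence of instructions $e_0e_1\dots$ that starts in $q_0$ and in which each instruction leaves the state entered by the previous one. It is a *computation* if every zero test is applied to a counter with value $0$.

Computations are exactly the paths that can be executed with *incrementing errors*, where decrements are exact but counters may increase spontaneously. Indeed, our semantics makes an error only when it is needed for a decrement, and so it yields the least possible values along every path. We use two known results.

- **F1** Given $M$ and $F\subseteq Q$, the existence of an infinite computation visiting $F$ infinitely often is $\Pi^0_1$-hard [7, Theorem 2.9(b)].
- **F2** Given $M$ and $q_f\ne q_0$, the existence of a computation ending in $q_f$ is Ackermann-hard [17, 18].

The latter is usually stated for reachability in lossy machines, where both configurations can be assumed to have all counters zero. To obtain F2, reverse the instructions, swap increments with decrements, and finish with a zero test of every counter.

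A *matching* for a path is an injective map $\mu$, defined on the positions of those increments that are followed, at some later position, by a zero test of the same counter. It sends each of them to a later decrement of that counter, with no zero test of that counter in between. Pairing increments with decrements through the identity of an object is an idea of Demri and Lazić [7].

**Lemma 3.** *A path is a computation iff it has a matching.*

*Proof.* $(\Rightarrow)$ Keep a stack for each counter. An increment pushes its position, and a decrement pops a position if there is one. The height of the stack is the value of the counter, so the stack is empty at each zero test. Map each relevant increment to the decrement that pops it.

$(\Leftarrow)$ Suppose that $c$ is positive at a zero test in position $z$. Let $s<z$ be the last position before whose execution $c$ is $0$. Every decrement of $c$ in $[s,z)$ lowers its value, so this interval contains more increments than decrements of $c$. But $\mu$ injects the former into the latter. ∎

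Below we use a single role name $r$ and a single individual name $a$, and write

$$@D=\exists r.(\{a\}\sqcap D).$$

If any element satisfies $@D$ at $t$, then $a$ denotes an element of $D$ at $t$. When $r$ relates all pairs, the converse holds for every element.

### 5.1 Undecidability with a single name

**Theorem 4.** *$\mathcal{TL}_{\mathcal{ALCO}}$ concept satisfiability is $\Pi^0_1$-complete on infinite traces and Ackermann-complete on finite traces. Both lower bounds hold for concepts of role depth two, with one individual name, one role name, and $\Diamond^+$ as the only temporal operator.*

*Proof.* The upper bounds follow from Lemma 1 and Theorem 1.

For infinite traces, we reduce from F1. First replace each instruction $e=(q,op,c,q')$ by $(q,op,c,q_e)$ and $(q_e,\mathsf{zero},c_0,q')$, with a fresh state $q_e$ and an otherwise unused counter $c_0$. Now no instruction enters the state that it leaves, and no increment is immediately followed by a decrement.

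Take a concept name $E_e$ for each $e\in P$. An instant has *label* $e$ if $a$ denotes there an element that is in $E_e$ and in no other $E_f$. For $X\subseteq P$, put

$$[X]=\bigsqcup_{e\in X}@\Big(E_e\sqcap\mathop{\sqcap}_{f\ne e}\neg E_f\Big),$$

and write $[e]$ for $[\{e\}]$. If any element satisfies $[X]$ at $t$, then $t$ has a unique label, and this label is in $X$.

With $\Diamond^+$ alone, we cannot refer to the next instant. Instead, we let auxiliary elements pass through a fixed sequence of phases. For $m\in\{2,3\}$, let $\mathsf{Seq}(D_1,\dots,D_m)$ be

$$\mathop{\sqcap}_{i\le m}\Diamond^+B_i\ \sqcap\ \Box^+\Big(\big(\bigsqcup_{i\le m+1}B_i\big)\sqcap\mathop{\sqcap}_{i\le m}(B_i\Rightarrow D_i)\sqcap\mathop{\sqcap}_{j<i\le m+1}(B_i\Rightarrow\Box^+\neg B_j)\Big),$$

where each use of $\mathsf{Seq}$ has its own fresh concept names $B_1,\dots,B_{m+1}$.

Suppose that $d$ satisfies this concept at $t$. From $t$ on, $d$ is in exactly one $B_i$ at each instant. The index $i$ never decreases, and it takes all the values $1,\dots,m$. Therefore:

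$(*)$ there are $t=t_1<\dots<t_m$ such that $d$ satisfies $D_i$ throughout $[t_i,t_{i+1})$, for $i<m$, and $D_m$ at $t_m$.

Conversely, given $(*)$, we can make $d$ satisfy the concept at $t$. Put $d$ in $B_i$ on $[t_i,t_{i+1})$ for $i<m$, in $B_m$ at $t_m$, and in $B_{m+1}$ afterwards.

Let $P_q$ be the set of instructions leaving $q$, and let $P_F=\bigcup_{q\in F}P_q$. Let $P^-_c$ be the set of decrements of $c$, and $P^0_c$ the set of its zero tests. For $e=(q,op,c,q')$, define:

- **(N)** $\mathsf{Next}_e=\exists r.\mathsf{Seq}([e],[P_{q'}])$;
- **(I)** for $op=\mathsf{inc}$: $\ \mathsf{Op}_e=\Box^+[P\setminus P^0_c]\ \sqcup\ \exists r.\mathsf{Seq}\big([e]\sqcap\{a\},\ [P\setminus P_c^0]\sqcap\neg\{a\},\ [P_c^-]\sqcap\{a\}\big)$;
- **(D)** for $op=\mathsf{dec}$: $\ \mathsf{Op}_e=\exists r.\mathsf{Seq}\big([e]\sqcap\{a\},\ [P\setminus\{e\}]\big)$;
- **(Z)** for $op=\mathsf{zero}$: $\ \mathsf{Op}_e=\top$.

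Let $C_M$ be the conjunction of:

- **(S1)** $[P_{q_0}]$;
- **(S2)** $\Box^+\bigsqcup_{e\in P}([e]\sqcap\mathsf{Next}_e\sqcap\mathsf{Op}_e)$;
- **(S3)** $\Box^+\Diamond^+[P_F]$.

This concept has polynomial size and obeys the restrictions in the theorem.

**Claim 3.** *$M$ has an infinite computation visiting $F$ infinitely often iff $C_M$ is satisfiable on an infinite trace.*

*Proof of Claim 3.* $(\Rightarrow)$ Let $e_0e_1\dots$ be such a computation, with matching $\mu$. Take $\Delta=\{x_0,x_1,\dots\}$, and let $r$ always relate all pairs. At $t$, let $E_{e_t}$ be $\Delta$, and let the other $E_e$ be empty. Put

$$a^{\mathcal I_t}=\begin{cases}x_s,&\text{if }t=\mu(s),\\ x_t,&\text{if $t$ is not in the range of }\mu.\end{cases}$$

At $t$, we use $x_t$ as the witness for $\mathsf{Next}_{e_t}$, and $a^{\mathcal I_t}$ as the witness for $\mathsf{Op}_{e_t}$. Condition $(*)$ is immediate for (N) and (D).

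If $e_t$ is an increment and $\mu(t)$ is undefined, the first disjunct of (I) holds. If $\mu(t)$ is defined, then $a$ denotes $x_t$ exactly at $t$ and at $\mu(t)\ge t+2$. So $(*)$ holds with the instants $t,t+1,\mu(t)$.

No element is the witness for the same use of $\mathsf{Seq}$ at two different instants. The names $B_i$ can therefore be interpreted without conflict, and every element satisfies $C_M$ at $0$.

$(\Leftarrow)$ By (S2), every instant has a label. Call a maximal interval with constant label a *block*. Apply (N) at the first instant of a block labelled $e=(q,op,c,q')$. Since $e\notin P_{q'}$, this block is finite and the next block has its label in $P_{q'}$. With (S1) and (S3), the labels of the blocks form an infinite path $e_0e_1\dots$ visiting $F$ infinitely often.

By (D), applied at the first instant of a block labelled by a decrement, $a$ denotes the same element throughout that block.

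Now let $e_i$ be an increment of $c$ followed by a later zero test of $c$, and let $t_1$ be the first instant of block $i$. The first disjunct of (I) fails at $t_1$. So there are an element $x_i$ and instants $t_1<t_2<t_3$ as in $(*)$. Let $\mu(i)$ be the index of the block containing $t_3$. Then $e_{\mu(i)}$ is a later decrement of $c$, and there is no zero test of $c$ in between.

Suppose that $i<j$ and $\mu(i)=\mu(j)$. As $a$ is constant on that block, $x_i=x_j$. The interval $[t_1,t_2)$ lies in block $i$, and $i<j<\mu(i)$. Hence the first instant of block $j$ lies in $[t_2,t_3)$. At that instant, $a$ denotes $x_j$ but not $x_i$, a contradiction. So $\mu$ is a matching, and Lemma 3 applies. ∎

For finite traces, we reduce from F2. Drop (S3), and replace $\mathsf{Next}_e$ by $\top$ for the instructions entering $q_f$.

A computation $e_0\dots e_n$ ending in $q_f$ yields a trace on $[0,n]$ as before. Here $e_n$ is a zero test of $c_0$, so every decrement has a next instant, as (D) requires.

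Conversely, in a finite trace satisfying the concept, the label of the last instant must enter $q_f$, since (N) cannot hold there. The blocks up to the first one whose label enters $q_f$ form a path. The argument above gives a matching for this path. ∎

### 5.2 Safety concepts and ontologies with next

A machine is given *succinctly* if its states and counters are bit strings of length $m$, with $m$ in unary, and membership in $P$ is specified by a Boolean formula.

The next proof uses Lipton's method of repeated squaring [16]. Hampson [12] proved that termination is ExpSpace-hard for explicitly given machines with incrementing errors. We need a succinct version, and so we give a full construction.

**Lemma 4.** *It is 2ExpSpace-hard to decide whether a succinctly given machine has an infinite computation.*

*Proof.* A Turing machine using space $S$ can be simulated by a deterministic Minsky machine with three exact counters, whose values are bounded by $2^{O(S)}$ [10]. Building the input into the program, and looping on acceptance, we obtain the following 2ExpSpace-hard problem. We are given $n$ in unary and such a Minsky machine $H$, whose counters start at $0$ and are promised to stay below $2^{2^{2^n}}$. The question is whether $H$ runs forever.

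Put $K=2^n$ and $N_i=2^{2^i}$, for $i\le K$. We describe our machine as a nondeterministic program, in which a failed zero test blocks the execution. A piece of code *implements* an operation if all its executions are finite, at least one is not blocked, and every unblocked execution performs the operation.

*Finite variables.* A variable with $\ell$ values is stored in $\ell$ counters. It has value $j$ if the $j$th counter is $0$ and the others are $1$. To assign $j$, decrement all $\ell$ counters and then increment all but the $j$th. This also works when all of them are initially $0$. To read the variable, guess $j$ and test the $j$th counter.

*Registers and clocks.* For each *level* $i\le K$, there are three registers $x_i,y_i,z_i$. A register $x$ of level $i$ consists of four counters $x,\bar x,x',\bar x'$, and its value is that of the first. It is *sound* if $x+\bar x=N_i$ and $x'=\bar x'=0$.

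*Clock* $0$ is a finite variable with values $0$ and $1$. Clock $i+1$ has the value $x_i+N_iy_i$, provided that $x_i,y_i<N_i$. A configuration is *$i$-ready* if all registers of levels below $i$ are sound, all clocks below $i$ are $0$, and clock $i$ has a value.

We construct procedures $\mathsf{Tick}_i$, each with one finite variable for its return address. From any $i$-ready configuration, $\mathsf{Tick}_i$ will implement the following operation: add $1$ modulo $N_i$ to clock $i$, and answer whether the result is $0$. It will change nothing else, apart from return addresses of levels at most $i$.

The procedure $\mathsf{Tick}_0$ just flips a finite variable. Suppose that $\mathsf{Tick}_i$ has been constructed. Write $c\rightsquigarrow d$ for "$\mathsf{dec}\ c$; $\mathsf{inc}\ d$". For a register $x$ of level $i$, let $\mathsf{Check}(x)$ be:

> repeat ($x\rightsquigarrow x'$ or $\bar x\rightsquigarrow\bar x'$) until $\mathsf{Tick}_i$ answers yes; $\mathsf{zero}\ x$; $\mathsf{zero}\ \bar x$;
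>
> repeat ($x'\rightsquigarrow x$ or $\bar x'\rightsquigarrow\bar x$) until $\mathsf{Tick}_i$ answers yes; $\mathsf{zero}\ x'$; $\mathsf{zero}\ \bar x'$.

Start this code in an $i$-ready configuration with clock $i$ at $0$ and $x'=\bar x'=0$. Unless blocked, each loop makes exactly $N_i$ moves and returns the clock to $0$. There are two relevant cases.

- If $x+\bar x=N_i+1$, the first line blocks, because each move lowers this sum by at most one.
- If $x+\bar x=N_i$, the tests in the first line succeed iff no move had an empty source, and this can be arranged. The two values have then been transferred exactly. The second line transfers them back in the same way, so $\mathsf{Check}(x)$ implements the identity.

In $i$-ready configurations with clock $i$ at $0$, we can now use a sound register $x$ of level $i$ as an exact counter. If $x<N_i$, then $\bar x\rightsquigarrow x$ adds one. If $x>0$, then $x\rightsquigarrow\bar x$ subtracts one. The test $x=0$ is implemented by:

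> either ($\mathsf{zero}\ x$; answer yes) or ($x\rightsquigarrow\bar x$; $\mathsf{Check}(x)$; $\bar x\rightsquigarrow x$; answer no).

Indeed, if $x=0$, the second branch raises $x+\bar x$ to $N_i+1$ and blocks. If $x>0$, the first branch blocks and the second restores the register. The test $x=N_i$ is symmetric.

Using these operations, let $\mathsf{Tick}_{i+1}$ be:

> $x_i:=x_i+1$; if $x_i\neq N_i$, return no;
>
> while $x_i\ne0$ do $x_i:=x_i-1$;
>
> $y_i:=y_i+1$; if $y_i\neq N_i$, return no;
>
> while $y_i\ne0$ do $y_i:=y_i-1$;
>
> return yes.

An $(i+1)$-ready configuration is $i$-ready with clock $i$ at $0$, and each of the operations above preserves this. Since $N_{i+1}=N_i^2$, the procedure is as required.

*Main program.* First set clock $0$ to $0$. Then, for $i=0,\dots,K$, repeatedly increment $\bar x_i,\bar y_i,\bar z_i$ and call $\mathsf{Tick}_i$, until it answers yes. By induction, stage $i$ starts in an $i$-ready configuration with clock $i$ at $0$, and it makes the registers of level $i$ sound, with value $0$.

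Finally, simulate $H$ on the registers of level $K$, and block if $H$ halts. Every step is implemented exactly. So our machine has an infinite computation iff $H$ runs forever.

*Size.* There is one copy of each $\mathsf{Tick}_i$, called only by $\mathsf{Tick}_{i+1}$ and by the main program. A state is a pair of a level and a program location, where the level also stores the index of the initialisation stage. A counter is a pair of a level and an index. There are polynomially many locations and indices.

An instruction of level $i$ involves only the levels $i-1$, $i$ and $i+1$. Apart from this shift, it depends on $i$ only through the conditions $i=0$ and $i=K$. With levels written in binary, a Boolean formula for $P$ is thus computable in polynomial time. ∎

**Theorem 5.** *Satisfiability of $\mathcal{TL}_{\mathcal{ALCO}}$ safety concepts on infinite traces is 2ExpSpace-complete. The lower bound holds with one individual name, one role name, and role depth two.*

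*Proof.* The upper bound follows from Lemma 1 and Theorem 2.

For the lower bound, let $M$ be given succinctly. We write an instruction using the concept names $S_j$ and $S_j'$ for the bits of its two states, $R_j$ for the bits of its counter, and $\mathsf{Inc},\mathsf{Dec},\mathsf{Zero}$ for its operation, where $1\le j\le m$. Let $\mathsf{Instr}$ be a Boolean concept saying that exactly one operation holds and that the instruction is in $P$. Let $\mathsf{Init}$ say that the $S_j$ spell $q_0$.

An element remembers a counter by means of further concept names $B_j$. Put

$$\begin{aligned}
\mathsf{Keep}&=\mathop{\sqcap}_j\big((R_j\sqcap\Box B_j)\sqcup(\neg R_j\sqcap\Box\neg B_j)\big),\\
\mathsf{NoTest}&=@\neg\mathsf{Zero}\ \sqcup\ \bigsqcup_j\big((B_j\sqcap@\neg R_j)\sqcup(\neg B_j\sqcap@R_j)\big),\\
\mathsf{Done}&=\{a\}\sqcap\mathsf{Dec}\sqcap\mathop{\sqcap}_j(B_j\Leftrightarrow R_j).
\end{aligned}$$

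Let $C'_M$ be the conjunction of the following safety concepts:

- **(T1)** $@\mathsf{Init}\sqcap\Box^+@\mathsf{Instr}$;
- **(T2)** $\Box^+\mathop{\sqcap}_j\big((@S'_j\sqcap\bigcirc@S_j)\sqcup(@\neg S'_j\sqcap\bigcirc@\neg S_j)\big)$;
- **(T3)** $\Box^+@\Big(\mathsf{Inc}\Rightarrow\big(\mathsf{Keep}\sqcap((\neg\{a\}\sqcap\mathsf{NoTest})\ \mathcal W\ \mathsf{Done})\big)\Big)$.

By Lemma 4, it suffices to show that $M$ has an infinite computation iff $C'_M$ is satisfiable.

$(\Rightarrow)$ Given a computation $e_0e_1\dots$ with matching $\mu$, define $\Delta$, $r$ and $a$ as in Claim 3. At $t$, write $e_t$ on all elements. On $x_t$, let the $B_j$ spell the counter of $e_t$ at all instants. Then (T1) and (T2) hold.

If $e_t$ is an increment, then $a$ denotes $x_t$ at $t$, and $x_t$ satisfies $\mathsf{Keep}$ there. If $\mu(t)$ is defined, $x_t$ satisfies $\neg\{a\}\sqcap\mathsf{NoTest}$ on $(t,\mu(t))$ and $\mathsf{Done}$ at $\mu(t)$. Otherwise, it satisfies $\neg\{a\}\sqcap\mathsf{NoTest}$ at all later instants. So (T3) holds.

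$(\Leftarrow)$ By (T1) and (T2), the instructions $e_t$ written on $a^{\mathcal I_t}$ at $t$ form an infinite path. Let $e_t$ increment $c$, and suppose that $z>t$ is the first later zero test of $c$.

By $\mathsf{Keep}$, the $B_j$ spell $c$ on the element $a^{\mathcal I_t}$ at all instants after $t$. At $z$, this element therefore satisfies neither $\mathsf{NoTest}$ nor $\mathsf{Done}$. By (T3), it satisfies $\mathsf{Done}$ somewhere in $(t,z)$. Let $\mu(t)$ be the first such instant.

Then $e_{\mu(t)}$ decrements $c$. Moreover, $a$ denotes $a^{\mathcal I_t}$ at $\mu(t)$ and at no instant in $(t,\mu(t))$. Thus $t$ is the last instant before $\mu(t)$ at which $a$ has the same value, and so $\mu$ is injective. By Lemma 3, the path is a computation. ∎

**Corollary 1.** *Let $\bigcirc$ be the only temporal operator allowed in concepts and ontologies. Then concept satisfiability under a global ontology, on infinite traces with expanding domains, is 2ExpSpace-complete for both $\mathcal{TL}_{\mathcal{ALCO}}$ and $\mathcal{TL}_{\mathcal{ALCO}_u}$.*

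*Proof.* A concept $C$ is satisfiable under the CIs $D_i\sqsubseteq E_i$ iff the safety concept $C\sqcap\Box^+\forall u.\mathop{\sqcap}_i(D_i\Rightarrow E_i)$ is satisfiable. So Theorem 2 gives the upper bound.

For the lower bound, note that $\Box C$ is equivalent to $C\,\mathcal W\,\bot$, and $\Box^+C$ to $C\sqcap\Box C$. Hence $C'_M$ can be built from $\mathcal U$-free concepts by the monotone constructors $\sqcap$, $\sqcup$, $\exists r$ and $\mathcal W$. Working from the inside, replace each $C\,\mathcal W\,D$ by a fresh concept name $X$, and add the CI

$$X\sqsubseteq\bigcirc(D\sqcup(C\sqcap X)).$$

On infinite traces, this CI forces $X$ to be included in $C\,\mathcal W\,D$, and it holds when the two are equal. So the replacement preserves satisfiability, and Lemma 1 and Theorem 5 give hardness. ∎

## 6 Discussion and Future Work

We have determined the complexity of temporal $\mathcal{ALCO}$ with non-rigid names when neither the universal role nor an ontology is available. One name makes concept satisfiability undecidable on infinite traces, whereas on finite traces it is decidable for any number of names. By Remark 1, a single definite description makes both problems strictly harder. Names and descriptions, which can replace each other in the presence of the universal role [2], thus come apart without it.

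The reductions in [1, 6] constrain the whole of a constant domain in order to simulate exact counters, and [13] uses universal quantification to simulate lossy counters on expanding domains. Our encodings are closer to those for LTL with one register on data words [7], where Figueira and Segoufin [9] showed how to obtain lower bounds without the next operator.

The two settings differ on safety. The safety fragment of LTL with one register is ExpSpace-complete [15], while ours is exponentially harder. Our lower bound exploits the fact that each domain element has its own concept names, which lets it store the address of one among exponentially many counters.

Several questions remain. Theorem 3 gives no tight complexity bound for role depth one. Lemma 1 relies on all temporal operators looking to the future, so past operators need a separate analysis. Finally, our reductions use disjunction throughout, and it would be interesting to know which of the lower bounds survive in Horn fragments based on $\mathcal{ELO}$.
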